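# COUNTERFACTUAL DISTRIBUTIONS WITHOUT DENSITY CONDITIONS: THE WORST CASE OF THE QUANTILE REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without covariates, the quantile regression estimator of a counterfactual distribution is the empirical distribution function, whose uniform error is of order $n^{-1/2}$ for every distribution. We ask whether this guarantee survives the addition of covariates. We assume random sampling, bounded regressors and a correct linear quantile model, and take the worst case over all such models. The estimator is uniformly consistent for every policy that is absolutely continuous with respect to the design, but its rate depends on the geometry of the design. With one regressor we find the exact rate for every design and every policy within its range, as an integral of inverse half-space depth. For the status quo distribution and a continuous regressor, this rate is $\log n/\sqrt n$. The logarithm appears even when the outcome is independent of the regressors, and for that case we obtain an exact analog of Kolmogorov's limit law in every dimension, for continuous outcomes under a small-ball condition on the design. The status quo rate is $n^{-1/2}$ for finitely supported regressors, and lies between $\log n/\sqrt n$ and $\log^2 n/\sqrt n$ for regressors with a bounded joint density. It is no faster than $n^{-1/4}$ for a quartic in a uniform covariate, and it can be arbitrarily slow with two regressors.

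**Key Words:** Counterfactual distribution, quantile regression, Dvoretzky–Kiefer–Wolfowitz inequality, half-space depth

**JEL Classification:** C13, C14, C21

## 1. Introduction

Applied researchers often predict a whole outcome distribution under a new distribution of covariates, for example the wages of one year under the workforce of another. A standard method, due to Gosling, Machin, and Meghir (2000) and Machado and Mata (2005), fits quantile regressions at all quantile indexes and averages the implied conditional distributions. Chernozhukov, Fernández-Val, and Melly (2009, 2013; CFM hereafter) proved a functional central limit theorem for this estimator. In the 2009 version, their Condition C requires a continuous conditional density, bounded above and away from zero. Their own wage data, which are rounded and heaped, show why one might wish to do without such a condition.

When the only regressor is the constant, the estimator is the empirical distribution function, and its accuracy needs no condition. The inequality of Dvoretzky, Kiefer, and Wolfowitz (1956; DKW hereafter), with the constant of Massart (1990), gives
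$$\Pr\{\sqrt n\,\|\widehat F-F\|_\infty>t\}\le 2e^{-2t^2}$$
for every $F$. Sample quantiles can behave badly, but inversion undoes the damage. It is natural to expect the same of regression quantiles.

In this paper we show that this expectation is right about consistency and wrong about rates. We fix the distribution of the regressors, which we call the design, and take the worst case over all linear quantile models. A DKW inequality holds for finitely supported designs. With one regressor, it holds for the status quo distribution if and only if both endpoints of the regressor's range are atoms. A continuous regressor costs exactly a factor $\log n$, even if it is independent of the outcome. Polynomial terms of degree three or more in a uniform covariate cost a power of $n$.

These losses belong to the estimator, since the empirical distribution function estimates the status quo at the root-$n$ rate in every case. They do not contradict the theory of CFM, because they arise only when its density bounds fail or fail to hold uniformly. Our rates are exact for one regressor, for finitely supported designs, and for independent outcomes under a small-ball condition. For several continuous regressors the bounds differ by one logarithm, and for polynomials the exponents do not match.

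Distribution functions built from the regression quantiles of Koenker and Bassett (1978) go back to Bassett and Koenker (1982). The modern limit theory, including Chernozhukov, Fernández-Val, and Galichon (2010) and Belloni et al. (2019), relies on density conditions. Kato and Sasaki (2026) obtain root-$n$ inference on unconditional quantile partial effects in the linear quantile model, for a fixed data-generating process. Knight (1998) allows irregular densities, but studies the coefficients at a single quantile index. Chernozhukov et al. (2020) treat discrete outcomes by distribution regression. We know of no earlier worst-case rate for the quantile regression estimator of a marginal distribution.

Our starting point is related to distribution-free uses of quantile regression. Chernozhukov, Hansen, and Jansson (2009) exploit the pivotality of its estimating equations. Gibbs, Cherian, and Candès (2025) and Duchi (2025) use its first-order conditions to control regressor-weighted coverage without density assumptions. The moment bound in our Lemma 1(a) is a version of their idea. Our contribution is to determine what such a bound, holding at all quantile indexes, implies for the fitted distribution.

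Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Counterfactual Estimators and Their Worst-Case Risk

2.1. **Model and policies.** We observe $n\ge2$ independent copies of $(X,Y)$. Here $X=(1,Z')'$, and $Z\in\mathbb R^d$, $d\ge1$, has law $\mu$. We identify $z$ with $x=(1,z')'$. A policy replaces $\mu$ by a law $\nu$ and leaves the conditional distribution of $Y$ unchanged. The status quo is $\nu=\mu$. We maintain the following condition throughout.

**Condition X.** *The support of $\mu$ is bounded and is not contained in a hyperplane. The law $\nu$ is carried by the convex hull $K$ of this support.*

Let $\mathcal B$ be the set of all $\beta:(0,1)\to\mathbb R^{d+1}$ such that $q_u(x):=x'\beta(u)$ is nondecreasing and left-continuous in $u$ for each $x\in K$. The model is
$$Y=X'\beta(U),\qquad U\sim U(0,1)\text{ independently of }X,\qquad \beta\in\mathcal B .$$
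It allows atoms, gaps and arbitrary tails. The conditional and counterfactual distributions are
$$F(y|x)=\int_0^1 1\{q_u(x)\le y\}\,du,\qquad F_\nu(y)=\int F(y|x)\,d\nu(x).\tag{2.1}$$

2.2. **The estimator and the question.** Let $\widehat\beta(u)$ be any measurable choice of minimizer of
$$b\mapsto\sum_{i=1}^n (Y_i-X_i'b)\,(u-1\{Y_i<X_i'b\}).$$
Put $\widehat q_u(x)=x'\widehat\beta(u)$. As in CFM, define $\widehat F(y|x)$ and $\widehat F_\nu$ by substituting $\widehat q_u$ in (2.1). The worst-case risk is
$$\mathcal R_n(\nu)=\sup_{\beta\in\mathcal B}E\,\|\widehat F_\nu-F_\nu\|_\infty .$$
We say that a *tail bound holds at rate $\rho_n$* if, for some $c>0$,
$$\sup_{\beta\in\mathcal B}\Pr\{\|\widehat F_\nu-F_\nu\|_\infty>t\rho_n\}\le 2e^{-ct^2}\quad\text{for all }t>0,\ n\ge2 .$$
This implies $\mathcal R_n(\nu)\le C\rho_n$. A *DKW inequality* is a tail bound at rate $n^{-1/2}$. We ask when one holds, and what replaces it otherwise.

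2.3. **Designs.** Two features of the design matter. The first is the half-space depth of Tukey (1975),
$$D(z)=\inf\{\mu(H):H\text{ is a closed half-space containing }z\}.$$
For $d=1$ it equals $\min\{\mu(-\infty,z],\mu[z,\infty)\}$. The second is the mass near hyperplanes.

**Condition S.** *There are $L<\infty$ and $\alpha\in(0,1]$ such that $\mu\{|X'b|\le t|b|\}\le Lt^\alpha$ for all $b\neq0$ and $t>0$.*

**Example 1. Continuous regressors.** If $Z$ has a bounded Lebesgue density, Condition S holds with $\alpha=1$.

**Example 2. Polynomials.** If $X=(1,T,\dots,T^k)'$ and $T$ is uniform on an interval, Condition S holds with $\alpha=1/k$ by the Remez inequality. Polynomial terms are routine in wage equations. The application in CFM includes a quartic in experience.

## 3. Distribution-Free Theory for the Counterfactual Estimator

3.1. **Basic principles.** We measure errors in ranks. Roughly, the rank error at $x$ is $r_u(x)=F(\widehat q_u(x)|x)-u$. Quantile regression makes the $d+1$ moments $\int x\,r_u(x)\,d\mu$ of order $n^{-1/2}$ in every model, but it does not control how the error is spread over $x$.

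Suppose that the outcome distribution has a gap just below its median, and that its quantiles grow very fast in relative terms just above it. At the index $1/2+h$, the fit absorbs sampling noise by tilting until it dips into the gap at the edge of the design. Each point in the gap has rank error $-h$, so a share of order $n^{-1/2}/h$ of the design falls in it. Integrating over $h$ produces the logarithm. With polynomial terms, large rank errors of opposite signs can also sit side by side and nearly cancel in every moment. This produces the power losses.

3.2. **General and discrete designs.** Our first result is that the Glivenko–Cantelli property always survives.

**Theorem 1** (Uniform consistency and discrete designs)**.**

*(1) If $\nu\ll\mu$, then $\mathcal R_n(\nu)\to0$.*

*(2) If $\mu$ has finite support, then a DKW inequality holds for every $\nu$, with a constant that depends only on $\mu$.*

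Part (2) does not require the model to be saturated.

3.3. **One regressor.** For $d=1$ the question has a complete answer.

**Theorem 2** (Exact worst-case rate)**.** *Let $d=1$ and put*
$$\rho_n(\nu)=\int\min\Big\{1,\frac1{\sqrt n\,D(z)}\Big\}\,d\nu(z).$$
*There are constants $0<c<C$, depending only on $\mu$, such that for all $\nu$ and $n$,*
$$c\,\rho_n(\nu)\le\mathcal R_n(\nu)\le C\rho_n(\nu).$$
*A tail bound holds at rate $\rho_n(\nu)$. The lower bound remains true if the supremum is restricted to models with $Y$ independent of $X$.*

**Corollary 1** (When the DKW inequality holds)**.** *Let $d=1$. A DKW inequality holds if and only if $\int D^{-1}d\nu<\infty$. For $\nu=\mu$, it holds if and only if both endpoints of $K$ are atoms of $\mu$. If $\mu$ has no atoms, then $\mathcal R_n(\mu)\asymp\log n/\sqrt n$.*

Thus a counterfactual can be estimated more accurately than the status quo. The mean preserving redistributions considered by CFM, $Z\mapsto(1-a)EZ+aZ$ with $0\le a<1$, keep the depth bounded below, so they always satisfy a DKW inequality when $d=1$.

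3.4. **Several regressors.** For independent outcomes we can find the constant in front of the logarithm. Let $\bar z=EZ$, and let
$$\|w\|_K=\inf\{t>0:\bar z+w/t\in K\}$$
be the gauge of $K$ about $\bar z$. It need not be symmetric. Let $\mathbb B$ be a centered Gaussian process with covariance $(u\wedge v-uv)\operatorname{Var}(Z)$.

**Theorem 3** (Kolmogorov's law with irrelevant regressors)**.** *Assume Condition S, and let $Y$ be independent of $X$ with distribution function $F$.*

*(1) For each $t>0$, with the supremum taken over continuous $F$,*
$$\lim_{n\to\infty}\sup_F\Pr\Big\{\frac{2\sqrt n}{\log n}\|\widehat F_\mu-F\|_\infty>t\Big\}=\Pr\Big\{\sup_{0\le u\le1}\max\big(\|\mathbb B(u)\|_K,\|-\mathbb B(u)\|_K\big)>t\Big\}.$$

*(2) Let $F$ have quantile function $Q(1/2+h)=g(h)$, where $g(h)=h-1$ for $h\le0$ and $g(h)=\exp(-e^{1/h})$ for $h>0$. Then*
$$\frac{2\sqrt n}{\log n}\big(\widehat F_\mu(0)-F(0)\big)\Rightarrow\|\mathbb B(1/2)\|_K .$$

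For one uniform regressor, the limit in (1) is Kolmogorov's variable divided by $\sqrt3$. The outcome in (2) is fixed, bounded and absolutely continuous, yet the limit is almost surely positive. The error is generated at indexes near the median, so it is not a tail phenomenon.

The next result gives upper bounds over all of $\mathcal B$.

**Theorem 4** (Upper bounds under a small-ball condition)**.** *Assume Condition S, and put $\theta=\max\{\alpha,2\alpha/(1+2\alpha)\}$.*

*(1) If $\nu\le M\mu$ for some constant $M$, then a tail bound holds at rate $n^{-\theta/2}\log^2n$.*

*(2) If $\int D^{-1-1/\alpha}d\nu<\infty$, then a DKW inequality holds. This covers every $\nu$ carried by a compact subset of the interior of $K$.*

**Corollary 2** (Continuous regressors)**.** *If $Z$ has a bounded density, then for all large $n$,*
$$c\,\frac{\log n}{\sqrt n}\le\mathcal R_n(\mu)\le C\,\frac{\log^2n}{\sqrt n}.$$

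3.5. **Polynomial specifications.** When the regressors lie on a curve, the loss can be much larger.

**Theorem 5** (Slow rates for polynomials)**.** *Let $X=(1,T,\dots,T^k)'$.*

*(1) If $T$ is uniform on an interval and $k\ge3$, then for all large $n$,*
$$c\,\varepsilon_n\le\mathcal R_n(\mu)\le Cn^{-1/(k+2)}\log^2n,\qquad 
\varepsilon_n=\begin{cases}n^{-1/k},&k\text{ even},\\ (n\log^2n)^{-1/(k+1)},&k\text{ odd}.\end{cases}$$

*(2) Let $k=2$. For every positive sequence $a_n\to0$ there is a law of $T$ on $[-1,1]$ such that $\limsup_n\mathcal R_n(\mu)/a_n=\infty$.*

The lower bounds use only linear scale models with uniform errors, whose scale function depends on $n$. Part (2) shows that no rate can be attached to Theorem 1(1).

3.6. **Estimated covariate distributions.** In practice $\nu$ is replaced by the empirical law $\widehat\nu$ of $m$ independent draws, which may come from the estimation sample. Since $x\mapsto\widehat F(y|x)$ is a mixture of indicators of half-spaces,
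$$\|\widehat F_{\widehat\nu}-\widehat F_\nu\|_\infty\le\sup_H|\widehat\nu(H)-\nu(H)|.$$
The right side obeys a tail bound at rate $m^{-1/2}$, because half-spaces form a VC class. When $m\ge cn$, all the upper bounds therefore carry over, as do the lower bounds and limit laws at rates slower than $n^{-1/2}$.

## 4. Conclusion

With bounded regressors, a correct linear model and an absolutely continuous policy, the quantile regression estimator of a counterfactual distribution is uniformly consistent without any density condition. Its worst-case rate is governed by the design and the policy, and it can be slower than that of the empirical distribution function. We have not determined the exact power of the logarithm in Corollary 2 for $d\ge2$, or the exact exponent in Theorem 5(1).

## Appendix

Appendix A establishes properties of the rank errors. Appendix B uses them to prove the results in the text.

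## Appendix A. Rank Errors of Regression Quantiles

A.1. **Notation.** Constants $c,C>0$ may change from line to line. They may depend on $\mu$, but not on $n$, $u$ or $\beta$. The symbols $E_\mu$, $\operatorname{Cov}_\mu$ and $\mu\{\cdot\}$ integrate over $X$ with the sample held fixed. Put $\delta_u=\widehat\beta(u)-\beta(u)$. By Condition X there is $c_0>0$ with
$$c_0|b|\le E_\mu|X'b|\le C|b|\quad\text{for all }b.$$

A.2. **Finite-sample properties.**

**Lemma 1** (Fitted ranks)**.** *There is a random variable $\eta\ge n^{-1/2}$ with $\Pr\{\sqrt n\,\eta>t\}\le2e^{-ct^2}$ for which the following holds. For each $u$ there is a measurable function $G_u$ on $K$ with*
$$F(\widehat q_u(x)-|x)\le G_u(x)\le F(\widehat q_u(x)|x).$$
*With $r_u=G_u-u$, it satisfies:*

*(a) $\xi(u):=E_\mu[Xr_u]$ has $|\xi(u)|\le\eta$.*

*(b) If $\widehat q_u(x)>q_v(x)$, then $G_u(x)\ge v$. If $\widehat q_u(x)<q_v(x)$, then $G_u(x)\le v$.*

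*(c) $r_u\,X'\delta_u\ge0$ and $E_\mu|r_u\,X'\delta_u|\le\eta|\delta_u|$.*

*(d) With $\tau=2\eta/c_0$ and $w(u)=E_\mu[q_{u+\tau}-q_{u-\tau}]$, we have $|\delta_u|\le2w(u)/c_0$ for $\tau<u<1-\tau$.*

**Proof of Lemma 1.** The derivative of the loss at $b$ in a unit direction $e$ is
$$f_{b,e,u}=(X'e)_+(1\{Y\le X'b\}-u)-(X'e)_-(1\{Y<X'b\}-u).$$
Let $\eta$ be the larger of $n^{-1/2}$ and the supremum over $(b,e,u)$ of the absolute difference between the sample and population means of $f_{b,e,u}$. These functions are bounded, and are sums of products of members of VC-subgraph classes. The tail bound follows from Theorem 2.14.1 of van der Vaart and Wellner (1996) and the bounded differences inequality.

Let $G$ range over the measurable functions between the two stated limits. The vectors $E_\mu[X(G-u)]$ form a compact convex set. Its support function at $e$ is the population mean of $f_{b,e,u}$ at $b=\widehat\beta(u)$. The sample mean is nonnegative by optimality, so the support function is at least $-\eta$ in every unit direction. By separation, the set meets the closed ball of radius $\eta$. This proves (a).

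Part (b) follows from $F(q_v(x)-|x)\le v\le F(q_v(x)|x)$. Taking $v=u$ gives the sign in (c), and then $E_\mu|r_uX'\delta_u|=\delta_u'\xi(u)$.

For (d), part (b) gives $|r_u|\ge\tau$ wherever $|X'\delta_u|>q_{u+\tau}-q_{u-\tau}$. Hence $\eta|\delta_u|\ge\tau(c_0|\delta_u|-w(u))$, which is the claim. □

The reflection
$$(\beta(u),\widehat\beta(u),G_u)\mapsto(-\beta(1-u),-\widehat\beta(1-u),1-G_{1-u})$$
preserves monotonicity of $q_u$ and properties (a)–(d). It exchanges $\sup_y(\widehat F_\nu-F_\nu)$ with $\sup_y(F_\nu-\widehat F_\nu)$. In upper bounds we therefore treat one sign only.

We use two ways of passing from ranks to distributions. First, (2.1) gives
$$\widehat q_u(x)\le q_{u+e}(x)\text{ for all }u<1-e\quad\Longrightarrow\quad F(\cdot|x)-\widehat F(\cdot|x)\le e.\tag{A.1}$$
Second, fix $y$ and let $A_u=\{x:\widehat q_u(x)\le y<q_u(x)\}$. Then
$$\widehat F_\nu(y)-F_\nu(y)\le\int_0^1\nu(A_u)\,du.$$
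On $A_u$, Lemma 1(b) gives $G_u(x)\le F(y|x)\le u$. Thus, for every $\epsilon>0$,
$$\mu(A_u)\le\mu\{0\le u-F(y|X)<\epsilon\}+\mu(A_u\cap\{|r_u|\ge\epsilon\}).\tag{A.2}$$
The first term on the right integrates over $u$ to at most $\epsilon$.

**Lemma 2** (Mean absolute rank error)**.**

*(a) There is a bounded nondecreasing function $\omega$, depending only on $\mu$, with $\omega(0+)=0$ and $E_\mu[|r_u|1\{X'\delta_u\ne0\}]\le\omega(\eta)$.*

*(b) If $G_u$ is a monotone function of $Z'e$ for some unit vector $e$, then $E_\mu|r_u|\le C\eta$.*

**Proof of Lemma 2.** (a) It suffices to prove the following claim for deterministic sequences. If $|r_j|\le1$, $r_jX'\delta_j\ge0$ and $E_\mu[Xr_j]\to0$, then $E_\mu[|r_j|1\{X'\delta_j\ne0\}]\to0$ along a subsequence.

We use induction on the dimension of a linear subspace $V$ outside of which all the $r_j$ vanish. Project $\delta_j$ on $V$. If infinitely many projections are zero, the claim is trivial. Otherwise normalize them and pass to a subsequence with $\delta_j\to b\in V$, $|b|=1$. Then
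$$E_\mu|r_jX'\delta_j|=\delta_j'E_\mu[Xr_j]\to0.$$
Hence $E_\mu|r_jX'b|\to0$, and so $E_\mu[|r_j|1\{X'b\ne0\}]\to0$. The functions $r_j1\{X'b=0\}$ therefore satisfy the hypotheses on the smaller subspace $V\cap b^\perp$. This completes the induction.

(b) Put $W=e'(Z-\bar z)$, so that $E_\mu W_+=E_\mu W_-\ge c_0/2$. Split the design into a lower set and an upper set of $W$. Either the lower set lies in $\{W\le0\}$, or the upper set lies in $\{W\ge0\}$. Call such a set $S$. Chebyshev's association inequality gives $|E_\mu[W1_S]|\ge\mu(S)c_0/2$.

Apply this to the splits $\{G_u>v\}$, $\{G_u\le v\}$. The covariances $\operatorname{Cov}_\mu(W,1\{G_u>v\})$ have a common sign, so
$$C\eta\ge|\operatorname{Cov}_\mu(W,G_u)|\ge\frac{c_0}2\int_0^1\min(\mu\{G_u>v\},\mu\{G_u\le v\})\,dv.$$
The integral is the mean absolute deviation of $G_u$ from its median. Since $|E_\mu G_u-u|\le\eta$, the result follows. □

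A.3. **Gaussian approximation of the moments.**

**Lemma 3** (Limit of the moments)**.** *Uniformly over models with continuous conditional distributions,*
$$\sup_u\Big|\sqrt n\,\xi(u)+n^{-1/2}\sum_{i=1}^nX_i(1\{U_i\le u\}-u)\Big|\to_P0 .$$

**Proof of Lemma 3.** Almost surely, no fit has more than $d+1$ zero residuals. Hence the sample mean of $X(1\{Y\le X'\widehat\beta(u)\}-u)$ is $O(1/n)$, uniformly in $u$.

By continuity, $r_u=0$ where $X'\delta_u=0$. The squared $L^2$ distance between $1\{Y\le X'\widehat\beta(u)\}$ and $1\{Y\le X'\beta(u)\}=1\{U\le u\}$ is therefore $E_\mu|r_u|\le\omega(\eta)$. The empirical process of a bounded VC-subgraph class is asymptotically equicontinuous uniformly in the underlying law (van der Vaart and Wellner, 1996, Theorems 2.8.2 and 2.8.3). Applying this to the coordinates of $X1\{Y\le X'b\}$ proves the lemma. □

The normalized sum in Lemma 3 does not depend on $\beta$. It converges weakly to a Brownian bridge with covariance $(u\wedge v-uv)E[XX']$. Restricted to $[1/4,3/4]$, this bridge gives positive probability to every uniform neighborhood of every continuous function.

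Put $\zeta_u=-\operatorname{Cov}_\mu(Z,G_u)$. Then $|\zeta_u|\le C\eta$, and under the hypothesis of Lemma 3,
$$\sqrt n\,\zeta_u=\mathbb B_n(u)+o_P(1),\qquad \mathbb B_n(u):=n^{-1/2}\sum_i(Z_i-\bar z)(1\{U_i\le u\}-u)\Rightarrow\mathbb B(u),\tag{A.3}$$
with the same uniformity.

A.4. **Fits near a gap.** The next lemma is the source of the logarithm.

**Lemma 4** (Mass forced into a gap)**.** *Let $Y$ be independent of $X$ with continuous distribution function $F$, so that $G_u=F\circ\widehat q_u$. Let $u=u_0+h$ with $h>0$, suppose that $G_u\ge u_0$ on $K$, and put $\bar G=\max_KG_u$. If a set $S$ satisfies $E_\mu[(\bar G-G_u)1_{S^c}]\le1/n$, then*
$$\mu(S)\ge\frac{(\|\zeta_u\|_K-1/n)_+}{h+C\eta}.$$

**Proof of Lemma 4.** Put $s=E_\mu[\bar G-G_u]$. We have $\zeta_u=E_\mu[(Z-\bar z)(\bar G-G_u)]$. The gauge is sublinear and $\|Z-\bar z\|_K\le1$, so $\|\zeta_u\|_K\le s$. Also
$$s\le(\bar G-u_0)\mu(S)+1/n,\qquad \bar G-u_0\le s+h+\eta.$$
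Thus $\mu(S)\ge(s-1/n)/(s+h+\eta)$. This ratio increases in $s$, so we may replace $s$ by $\|\zeta_u\|_K$, which is at most $C\eta$. □

## Appendix B. Distribution-Free Theory (Proofs)

B.1. **Proof of Theorem 1.** (1) On $A_u$ we have $X'\delta_u\ne0$. By (A.2), Lemma 2(a) and Markov's inequality,
$$\int_0^1\mu(A_u)\,du\le\epsilon+\omega(\eta)/\epsilon\quad\text{for every }y.$$
Also $\nu(A_u)\le M\mu(A_u)+\nu\{d\nu/d\mu>M\}$. Take expectations, and let $n\to\infty$, $\epsilon\to0$ and $M\to\infty$ in that order.

(2) We use a sign-pattern argument, in the spirit of Stewart's (1989) bound for weighted projections. Linear functions have finitely many patterns of signs in $\{-,0,+\}$ on the support. Fix one representative vector for each pattern.

Suppose $\widehat q_u(x)>q_{u+e}(x)$ at a support point $x$. Let $b$ represent the pattern of $\delta_u$. Then $x'b>0$ and $r_uX'b\ge0$, so
$$e\,\mu\{x\}\,x'b\le E_\mu[r_uX'b]\le\eta|b| .$$
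Hence $e\le C\eta$. For $e>C\eta$, the premise of (A.1) holds on the support, and by linearity on $K$. □

B.2. **Proof of Theorem 2.** By affine equivariance, take $K=[0,1]$.

**Step 1.** We show that $G_u$ is monotone in $z$ unless $\widehat\beta(u)=\beta(v)$ for some $v$. Suppose that there is no such $v$ and that $G_u$ is not monotone. Then there are $z_1<z_2$, $z_3<z_4$ and $v,v'$ with
$$G_u(z_1)<v<G_u(z_2),\qquad G_u(z_3)>v'>G_u(z_4).$$
By Lemma 1(b), the nonzero affine function $\widehat q_u-q_v$ is strictly increasing with a zero in $[z_1,z_2]$. Likewise, $\widehat q_u-q_{v'}$ is strictly decreasing with a zero in $[z_3,z_4]$.

If $v\le v'$, then $\widehat q_u(0)\le q_v(0)\le q_{v'}(0)\le\widehat q_u(0)$. Both zeros are then at $0$, so $z_1=z_3=0$ and $G_u(0)<v\le v'<G_u(0)$, a contradiction. If $v>v'$, the same argument at $z=1$ gives a contradiction.

**Step 2.** We prove the upper bound. Suppose $\widehat q_u(z)>q_{u+e}(z)$. The set $H=\{\widehat q_u>q_{u+e}\}$ has $\mu(H)\ge D(z)$, and $r_u\ge e$ on it. If $G_u$ is monotone, Lemma 2(b) gives $eD(z)\le C\eta$.

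Otherwise $\widehat\beta(u)=\beta(v)$ with $v>u+e$, so $X'\delta_u\ge\widehat q_u-q_{u+e}\ge0$ on $K$. There are two cases.

- If $X'\delta_u>0$ on $K$, then $r_u\ge0$ and $eD(z)\le E_\mu r_u\le\eta$.
- If $X'\delta_u$ vanishes at an endpoint, then $H=\{X'\delta_u>0\}$, and Lemma 1(c) gives $e\le\eta/c_0$.

In every case $eD(z)\le C\eta$. By (A.1) and reflection,
$$\|\widehat F(\cdot|z)-F(\cdot|z)\|_\infty\le\min\{1,C\eta/D(z)\}.$$
Since $\sqrt n\,\eta\ge1$, we obtain $\|\widehat F_\nu-F_\nu\|_\infty\le C\sqrt n\,\eta\,\rho_n(\nu)$.

**Step 3.** We prove the lower bound. For small $\lambda>0$, let $Y$ be independent of $X$ with quantile function
$$Q(1/2+h)=h-1\quad(h\le0),\qquad Q(1/2+h)=e^{(h-1/2)/\lambda}\quad(h>0).$$
Then $F=1/2$ on $[-1,0]$, and $F(t)=\max\{1/2,1+\lambda\log t\}$ on $(0,1]$.

Consider the event that $\zeta_u\le-n^{-1/2}$ for all $u\in[1/2,3/4]$ and $\eta\le An^{-1/2}$. By (A.3), for a large constant $A$ and all large $n$, it has probability at least $c$, uniformly in $\lambda$. We work on this event.

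For $\tau<u<1/2-\tau$, Lemma 1(d) gives $|\delta_u|\le C\eta$, so $\widehat q_u<0$ on $K$. Hence $\widehat F(0|z)-1/2\ge-2\tau$ for every $z$.

Now let $u=1/2+h$ with $\tau<h\le1/4$. Lemma 1(d) gives $|\widehat q_u|\le Ce^{-1/(8\lambda)}\le1$, so $G_u\ge1/2$. Since $\zeta_u<0$, the function $\widehat q_u$ is increasing. Also $\|\zeta_u\|_K=|\zeta_u|/\bar z\ge n^{-1/2}$.

Let $K_\lambda$ be the nonrandom set of $z\in K$ with
$$E_\mu\Big[1\{Z>z\}\min\Big\{1,\lambda\log\frac1{Z-z}\Big\}\Big]\le\frac1n.$$
By dominated convergence, $K_\lambda\uparrow K$ as $\lambda\downarrow0$. Suppose $z\in K_\lambda$ and $\widehat q_u(z)>0$. Then $\widehat q_u(z')\ge(z'-z)\widehat q_u(1)$ for $z'>z$, so Lemma 4 applies with $S=[0,z]$. It gives $\mu[0,z](h+C\eta)\ge1/(2\sqrt n)$. Whenever this inequality fails, we must have $\widehat q_u(z)\le0$. Consequently,
$$\widehat F(0|z)-\frac12\ge1_{K_\lambda}(z)\min\Big\{\frac14,\frac1{2\sqrt n\,\mu[0,z]}\Big\}-\frac C{\sqrt n}.$$

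Integrate over $\nu$, take expectations and let $\lambda\downarrow0$. Repeating the argument with $1-Z$ in place of $Z$ gives
$$\mathcal R_n(\nu)\ge c\rho_n(\nu)-Cn^{-1/2}.$$
After enlarging $C$, this holds for all $n$. Le Cam's two-point bound for Bernoulli outcomes independent of $X$ gives $\mathcal R_n(\nu)\ge cn^{-1/2}$. A convex combination of the two bounds completes the proof. □

B.3. **Proof of Corollary 1.** The first claim follows from Theorem 2, since $\sqrt n\rho_n(\nu)\uparrow\int D^{-1}d\nu$.

If both endpoints are atoms, $D$ is bounded below on $K=[0,1]$. If $0$ is not an atom, then $\int_{[0,t]}D^{-1}d\mu\ge1$ for every $t>0$, while $\mu[0,t]\to0$ as $t\downarrow0$. Thus $D^{-1}$ is not integrable. The same holds at $1$.

If $\mu$ has no atoms, $D(Z)$ is uniform on $(0,1/2)$, and $\rho_n(\mu)\sim\log n/\sqrt n$. □

B.4. **Proof of Theorem 3.** Fix $y$ and put $u_0=F(y)$. Then
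$$\widehat F_\mu(y)-F(y)=\int_{u_0}^1\mu\{\widehat q_u\le y\}\,du-\int_0^{u_0}\mu\{\widehat q_u>y\}\,du.\tag{B.1}$$
Lemma 2(b) applies to $G_u=F\circ\widehat q_u$. By Markov's inequality, both integrands are at most $\min\{1,C\eta/|u-u_0|\}$.

Put $h_n^-=n^{-1/2}\log n$ and $h_n^+=1/(4\log n)$. The indexes with $|u-u_0|\notin[h_n^-,h_n^+]$ contribute $O_P(n^{-1/2}\log\log n)$, uniformly in $y$ and $F$. Note also that $\log(h_n^+/h_n^-)\sim\frac12\log n$.

**Step 1.** We bound the first integrand at $u=u_0+h$, $h\ge h_n^-$. If $\widehat q_u$ is constant, the integrand is zero once $h>\eta$.

Otherwise, let $\Lambda$ be the linear functional that is a negative multiple of the slope of $\widehat q_u$ and has $\max_{z\in K}\Lambda(z-\bar z)=1$. Then $\Lambda\le\|\cdot\|_K$. Put $W=\Lambda(Z-\bar z)$. The sets $S_v=\{G_u\le v\}$ are upper sets of $W$, so $E_\mu[W1_{S_v}]\ge0$ and
$$\|\zeta_u\|_K\ge\Lambda(\zeta_u)=\int_0^1E_\mu[W1_{S_v}]\,dv .$$

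Fix $\epsilon\in(0,1)$. The probability $\mu\{W>1-\epsilon\}$ is positive and lower semicontinuous in the direction of $\Lambda$, hence bounded below. Since $\mu(S_v)\le C\eta/(u-v)$ for $v<u$, there is $C_\epsilon$ such that $S_v\subset\{W>1-\epsilon\}$ for $v\le u-C_\epsilon\eta$. For $v\ge u_0$, the set $S_v$ contains $\{\widehat q_u\le y\}$. Therefore
$$(1-\epsilon)(h-C_\epsilon\eta)\,\mu\{\widehat q_u\le y\}\le\|\zeta_u\|_K.\tag{B.2}$$

By (B.1), (B.2), (A.3) and reflection, uniformly over continuous $F$,
$$\frac{2\sqrt n}{\log n}\|\widehat F_\mu-F\|_\infty\le\sup_u\max(\|\mathbb B_n(u)\|_K,\|-\mathbb B_n(u)\|_K)+o_P(1).$$
The weak limit of the right side is a norm of a nonzero centered Gaussian element of a separable Banach space, so its law is continuous. This proves the upper bound in (1).

**Step 2.** Fix a continuous $F$ whose quantile function satisfies $Q(u_0+h)=y+g(h)$ for all $h$ near zero. Then $F=u_0$ on $[y-1,y]$. The following statements hold with probability tending to one, for all $h\in[h_n^-,h_n^+]$.

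At $u=u_0-h$, Lemma 1(d) gives $|\delta_u|\le C\eta$, so the second integrand in (B.1) is zero.

At $u=u_0+h$, it gives $|\widehat q_u-y|\le Cg(2h_n^+)=Ce^{-n^2}$ on $K$. In particular $G_u\ge u_0$. For $0<t\le Ce^{-n^2}$ we have
$$F(y+t)=u_0+\frac1{\log\log(1/t)},$$
whose derivative with respect to $\log t$ is at most $n^{-2}$. With $S=\{\widehat q_u\le y\}$, Condition S gives
$$E_\mu[(\bar G-G_u)1_{S^c}]\le n^{-2}E_\mu\Big[1_{S^c}\log\frac{\max_K(\widehat q_u-y)}{\widehat q_u-y}\Big]\le Cn^{-2}.$$

Thus Lemma 4 applies. Together with (B.2), (A.3) and asymptotic equicontinuity of $\mathbb B_n$, it yields
$$\mu\{\widehat q_{u_0+h}\le y\}=\frac{\|\mathbb B_n(u_0)\|_K+o_P(1)}{\sqrt n\,h}\quad\text{uniformly in }h\in[h_n^-,h_n^+].$$
Integrating gives
$$\frac{2\sqrt n}{\log n}\big(\widehat F_\mu(y)-F(y)\big)=\|\mathbb B_n(u_0)\|_K+o_P(1).$$
This proves (2).

**Step 3.** Suppose instead that $Q(u_0+h)=y-g(-h)$ for small $h\neq0$. Applying Step 2 to $-Y$ shows that the normalized error at $y-$ equals $-\|-\mathbb B_n(u_0)\|_K+o_P(1)$.

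Take disjoint finite sets $\mathcal U_+,\mathcal U_-\subset(0,1)$. By joining translated pieces, choose a strictly increasing $Q$ that has the first shape at each point of $\mathcal U_+$ and the second at each point of $\mathcal U_-$. For this $F$, the normalized uniform error is at least
$$\max\Big\{\max_{u\in\mathcal U_+}\|\mathbb B_n(u)\|_K,\ \max_{u\in\mathcal U_-}\|-\mathbb B_n(u)\|_K\Big\}+o_P(1).$$
Let $n\to\infty$, and then let both sets increase to dense sets. This gives the lower bound in (1). □

B.5. **Proof of Theorem 4.** We need an elementary bound on relative increments.

**Lemma 5** (Relative increments)**.** *Let $f\ge0$ be monotone. Let $\bar f(u)$ and $\underline f(u)$ be the larger and the smaller of $f(u\pm\tau)$. If $0<m\le\bar f\le Nm$ on a set $I$, then*
$$\int_I\frac{\bar f-\underline f}{\bar f}\,du\le2\tau(1+\log N).$$

**Proof of Lemma 5.** The integrand is at most $\int_{\underline f}^{\bar f}dt/\max(t,m)$. Each $t\in(0,Nm)$ lies strictly between $\underline f(u)$ and $\bar f(u)$ on a set of $u$ of measure at most $2\tau$. Apply Fubini's theorem. □

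For part (2) of the theorem, suppose $\widehat q_u(x)>q_{u+e}(x)$. Then $\delta_u\ne0$, and $r_u\ge e$ on a set $H$ with $\mu(H)\ge D(x)$. Condition S gives
$$E_\mu[|X'\delta_u|1_H]\ge cD(x)^{1+1/\alpha}|\delta_u|.$$
By Lemma 1(c), $e\le C\eta D(x)^{-1-1/\alpha}$. Now use (A.1) and integrate over $\nu$.

For part (1), put $\epsilon=\eta^\theta$. Since $\eta\ge n^{-1/2}$, we have $\epsilon\le(\sqrt n\,\eta)n^{-\theta/2}$. It therefore suffices to show that, for each $y$,
$$\int_0^1\mu(A_u)\,du\le C\epsilon\log^2n.\tag{B.3}$$
We may assume that $\eta$ is below a small constant, as (B.3) is otherwise trivial. By shifting the intercept, take $y=0$. Put $\kappa=\epsilon/\eta\ge1$, so that $\tau\le\kappa\tau\le C\epsilon$. Indexes with $\delta_u=0$ have $A_u=\emptyset$, and we discard them.

**Step 1.** We show that for $\tau<u<1-\tau$ and every vector $b$,
$$\mu\{|X'\delta_u|\ge|X'b|,\ |r_u|\ge\epsilon\}\le C\epsilon+C\kappa\frac{w(u)}{|b|+w(u)}.\tag{B.4}$$
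Here $w(u)>0$ by Lemma 1(d). The claim is trivial if $|b|\le w(u)$, so suppose $|b|>w(u)$.

If $\theta=\alpha$, Condition S bounds the left side by
$$C(|\delta_u|/|b|)^\alpha\le C\eta^\alpha\Big(1+\frac{|\delta_u|}{\eta|b|}\Big).$$
If $\theta=2\alpha/(1+2\alpha)$, separate the set $\{|X'b|\le\epsil^{1/\alpha}|b|\}$ and apply Lemma 1(c) and Markov's inequality to its complement. This gives the bound
$$L\epsilon+\frac{\eta|\delta_u|}{\epsilon^{1+1/\alpha}|b|},$$
in which $\eta/\epsilon^{1+1/\alpha}=\kappa$. In both cases Lemma 1(d) yields (B.4).

**Step 2.** The indexes with $\mu\{q_u>0\}\le\epsilon$ contribute at most $\epsilon$ to (B.3). Consider next the interval $I$ on which $\mu\{q_u>0\}$ and $\mu\{q_u\le0\}$ both exceed $\epsilon$.

Put $f_\pm(u)=E_\mu[(q_u)_\pm]$. The function $f_+$ is nondecreasing and $f_-$ is nonincreasing. On $I$, Condition S gives
$$c\,\epsilon^{1+1/\alpha}|\beta(u)|\le f_\pm(u)\le C|\beta(u)|.$$
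So $f_+$ and $f_-$ are within a factor $N=C\epsilon^{-1-1/\alpha}$ of each other. For $u<v$ in $I$,
$$f_+(v)\le Nf_-(v)\le Nf_-(u)\le N^2f_+(u).$$
Similarly $f_-(u)\le N^2f_-(v)$. Moreover, $w=(\bar f_+-\underline f_+)+(\bar f_--\underline f_-)$ and $\bar f_\pm\le C|\beta|+w$.

On $A_u$ we have $|X'\delta_u|\ge|X'\beta(u)|$. Discard the indexes within $\tau$ of an endpoint of $I$, and apply (A.2), (B.4) with $b=\beta(u)$, and Lemma 5. We obtain
$$\int_I\mu(A_u)\,du\le C\epsilon+C\kappa\tau\log N\le C\epsilon\log n.$$

**Step 3.** It remains to treat the interval on which $\mu\{q_u\le0\}\le\epsilon$. If it is nonempty, choose $u_0$ in it within $\epsilon$ of its left endpoint. For $u\ge u_0$ put
$$a(u)=E_\mu[q_u-q_{u_0}],\qquad p(u)=\mu\{\widehat q_u<q_{u_0}\}.$$
Then $\mu(A_u)\le\epsilon+p(u)$. At a cost of $C\epsilon$, restrict attention to $u_0+\epsilon+2\tau<u<1-2\tau$. We derive two bounds on $p(u)$.

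On $\{\widehat q_u<q_{u_0}\}$ we have $r_u\le-(u-u_0)$. Apply (B.4) with $b=\beta(u)-\beta(u_0)$. Since $|b|\ge ca(u)$ and $a(u)+w(u)\ge a(u+\tau)$,
$$p(u)\le C\epsilon+C\kappa\,\frac{w(u)}{a(u+\tau)}.\tag{B.5}$$

Next, the first coordinate of Lemma 1(a) gives
$$(u-u_0)p(u)\le\eta+E_\mu[(r_u)_+]\le2\epsilon+\int_{\min(u+\epsilon,1)}^1\mu\{G_u>v\}\,dv.$$
Where $G_u>v$ we have $\widehat q_u\ge q_v$. Applying (B.4) with $b=\beta(v)-\beta(u)$ gives
$$p(u)\le\frac C{u-u_0}\Big\{\epsilon+\kappa\int_u^1k(u,v)\,dv\Big\},\qquad k(u,v):=\frac{w(u)}{a(v)-a(u)+w(u)}\le1.\tag{B.6}$$

**Step 4.** Divide the remaining indexes into $O(\log n)$ blocks of the form $u-u_0\in[h,2h]$, with $h\ge2\tau$. We show that each block contributes at most $C\epsilon\log n$ to $\int p(u)\,du$. Let $\bar u$ be the supremum of the block plus $\tau$. There are three kinds of index.

(i) If $w(u)\le\tau a(u+\tau)$, then (B.5) gives $p(u)\le C\epsilon$.

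(ii) The indexes with $a(u+\tau)\ge\tau a(\bar u)$ contribute at most $C\epsilon\log n$. This follows from (B.5) and Lemma 5 with $f=a$ and $N=1/\tau$.

(iii) The other indexes satisfy $w(u)>\tau a(u+\tau)$ and $a(u+\tau)<\tau a(\bar u)$. For them we use (B.6).

If $\tau a(v)\ge a(u+\tau)$, then $k(u,v)\le2\tau$, because $w(u)\le a(u+\tau)$. For the remaining pairs $(u,v)$, we have $v<\bar u$ and $w(u)>\tau^2a(v)$. In particular, $v$ ranges over an interval of length at most $2h$.

Fix such a $v$, and put $f(u)=a(v)-a(u)$ for $u_0\le u\le v$. For the remaining $u\le v-\tau$,
$$k(u,v)\le\frac{\bar f(u)-\underline f(u)}{\bar f(u)},\qquad \tau^2a(v)\le\bar f(u)\le a(v).$$
By Lemma 5, the integral of $k(u,v)$ over the remaining $u<v$ is at most $C\tau\log n$. Fubini's theorem now bounds the contribution of the indexes in (iii) by
$$\frac Ch\,\{h\epsilon+\kappa h\tau\log n\}\le C\epsilon\log n.$$
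Summing over the blocks proves (B.3). □

B.6. **Proof of Corollary 2.** Apply Theorem 3(2) and Theorem 4(1) with $\alpha=1$. □

B.7. **Proof of Theorem 5.** The upper bound in (1) is Theorem 4(1) with $\alpha=1/k$. The lower bounds rest on the following lemma.

**Lemma 6** (Lower bound from a scale model)**.** *Let $\sigma(x)=x'\gamma_n$ have minimum $\underline\sigma>0$ on $K$. Put*
$$J=E_\mu[XX'/\sigma],\qquad \ell(x)=n^{-1/2}J^{-1}x/\sigma(x).$$
*Suppose that, along a sequence of sample sizes, $|\ell|\le C$ on the support of $\mu$, and*
$$E_\mu|\ell|\le Cp_n,\qquad E_\mu[|\ell|^2\underline\sigma/\sigma]\ge cp_n.$$
*Then $\mathcal R_n(\mu)\ge c'p_n$ for some $c'>0$ and all large $n$ in the sequence.*

**Proof of Lemma 6.** Take $Y=\sigma(X)(U-1/2)$. Put $y=\underline\sigma/16$ and $s=y/\sigma\le1/16$. Then $F_\mu(y)-F_\mu(-y)=2E_\mu s$.

Let $v$ be a small fixed multiple of a signed coordinate vector, and put $\phi=\ell'v$. We can choose the multiple, the coordinate and the sign so that
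$$|\phi|\le1/2,\qquad E_\mu[s\phi^2]\ge cp_n,\qquad E_\mu[s\phi]\le0 .$$
There are finitely many possible $v$. By Lemma 3, for each fixed $\vartheta>0$, the event
$$\sup_{1/4\le u\le3/4}|\sqrt n\,\xi(u)-(u-1/2)v|\le\vartheta$$
has probability bounded away from zero for large $n$. We work on this event, with $u\in[1/4,3/4]$.

The rank error $r_u$ is $X'\delta_u/\sigma$ clipped to $[-u,1-u]$. The map from $\delta_u$ to $\xi(u)$ is therefore the gradient of a convex function. For small $\vartheta$ we have $|X'J^{-1}\xi(u)/\sigma|\le1/8+C\vartheta<1/4$. Near $J^{-1}\xi(u)$ no clipping occurs, and the gradient is the linear map $J$. The convex function is strictly convex there, so $\delta_u=J^{-1}\xi(u)$. It follows that
$$|\widehat q_u/\sigma-(u-1/2)(1+\phi)|\le\vartheta|\ell|.$$

Hence the set of $u$ with $|\widehat q_u(x)|<y$ has measure at least
$$\frac{2(s-\vartheta|\ell|)}{1+\phi}\ge2s\Big(1-\phi+\frac{\phi^2}2\Big)-4\vartheta|\ell|.$$
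Integrating over $\mu$ gives
$$\{\widehat F_\mu(y)-\widehat F_\mu(-y)\}-\{F_\mu(y)-F_\mu(-y)\}\ge(c-C\vartheta)p_n.$$
Choose $\vartheta$ small. □

**Part (1).** An affine change of $T$ does not change the model or the fit. Write $\varepsilon=\varepsilon_n$, and take $\sigma=T^k+\varepsilon^k$, with $T$ uniform on $[-1,1]$ for even $k$ and on $[0,1]$ for odd $k$.

Index the coordinates by the degrees $0,\dots,k$. Let $\Sigma=\operatorname{diag}(J_{jj}^{1/2})$ and $H=\Sigma^{-1}J\Sigma^{-1}$. For a unit vector $\xi$, put $\delta=J^{-1}\xi$ and $b=\Sigma\delta$, so that $Hb=\Sigma^{-1}\xi$. We bound $\delta$ by solving this system block by block.

*Even degree, $k=2m$.* Call the degrees $j<m$ low and the others high. Substituting $T=\varepsilon t$ shows that $J_{jj}\asymp\varepsilon^{2j-2m+1}$ for low $j$. For high $j$ we have $J_{jj}\asymp1$. The two diagonal blocks of $H$ converge to normalized Gram matrices of linearly independent functions, which are positive definite.

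For low $j$ and high $l$, we have $|J_{jl}|\le C\varepsilon^{j-m+1}$. The only pair for which this needs comment is $(m-1,m)$, and there $J_{jl}=0$ by symmetry. The off-diagonal block of $H$ is thus $O(\varepsilon^{1/2})$, as is the low part of $\Sigma^{-1}\xi$.

It follows that $b=O(1)$, and then that its low part is $O(\varepsilon^{1/2})$. So $|\delta_j|\le C\varepsilon^{m-j}$ for low $j$, and $|\delta_j|\le C$ for high $j$. Since $n^{-1/2}=\varepsilon^m$,
$$|\ell|\le C\Big(\frac{\varepsilon}{|T|+\varepsilon}\Big)^m .$$

*Odd degree, $k=2m-1$.* Put $\lambda=\log(1/\varepsilon)$. Use three blocks: low ($j<m-1$), middle ($j=m-1$) and high ($j\ge m$). The entry $J_{jj}$ has order $\varepsilon^{2(j-m+1)}$, $\lambda$ and $1$ in these blocks, respectively. The diagonal blocks of $H$ again have positive definite limits.

For low $j$ and high $l$,
$$J_{j,m-1}\le C\varepsilon^{j-m+1},\qquad J_{m-1,l}\le1,\qquad J_{jl}\le C\lambda\varepsilon^{j-m+2}.$$
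The corresponding blocks of $H$ are $O(\lambda^{-1/2})$, $O(\lambda^{-1/2})$ and $O(\varepsilon\lambda)$. The low and middle parts of $\Sigma^{-1}\xi$ are $O(\varepsilon)$ and $O(\lambda^{-1/2})$.

It follows in turn that $b=O(1)$, that its middle entry is $O(\lambda^{-1/2})$, and that its low part is $O(\lambda^{-1})$. So $|\delta_j|\le C\varepsilon^{m-1-j}/\lambda$ for $j<m$, and $|\delta_j|\le C$ otherwise. Since $n^{-1/2}\asymp\lambda\varepsilon^m$,
$$|\ell|\le C\Big(\frac{\varepsilon}{T+\varepsilon}\Big)^m+C\lambda\varepsilon\Big(\frac{\varepsilon}{T+\varepsilon}\Big)^{m-1}.$$

In both cases $m\ge2$, so $|\ell|\le C$ and $E_\mu|\ell|\le C\varepsilon$.

For the last hypothesis of Lemma 6, consider coordinate $m-1$ of $J^{-1}X$. It is a polynomial in $T$ whose coefficient on $T^{m-1}$ is $(J^{-1})_{m-1,m-1}\ge1/J_{m-1,m-1}$. By equivalence of norms on polynomials of degree at most $k$, its root mean square on $[0,\varepsilon]$ is at least
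$$c\,\varepsilon^{m-1}/J_{m-1,m-1}\asymp\sqrt n\,\varepsilon^k.$$
On that interval $\sigma\le2\varepsilon^k=2\underline\sigma$. Hence $E_\mu[|\ell|^2\underline\sigma/\sigma]\ge c\varepsilon$, and Lemma 6 applies with $p_n=\varepsilon$.

**Part (2).** Put $\pi_i=2^{-i-1}$ for $i\ge0$. Choose integers $1=n_0<n_1<\cdots$, with $t_i=n_i^{-1/2}$, such that $t_i\le\pi_it_{i-1}$ and $a_{n_i}\le\pi_i^2$ for $i\ge1$. Let $T$ be symmetric with $\Pr\{|T|=t_i\}=\pi_i$.

At $n=n_i$ take $\sigma=T^2+t_i^2$. For a unit vector $\xi$, write
$$X'J^{-1}\xi=b_1T+b_0+b_2\sigma.$$
By symmetry of $T$, the equations defining $J^{-1}\xi$ are
$$b_1E_\mu[T^2/\sigma]=\xi_1,\qquad b_0E_\mu[1/\sigma]+b_2=\xi_0,\qquad b_0+b_2E_\mu\sigma=\xi_2+t_i^2\xi_0 .$$
Here $E_\mu[T^2/\sigma]\in[1/4,1]$, $E_\mu\sigma\in[1/2,2]$, and $E_\mu[1/\sigma]\ge\pi_i/(2t_i^2)\to\infty$. Thus, for large $i$, $|b_1|+|b_2|\le C$ and $|b_0|\le C/E_\mu[1/\sigma]$.

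The part $t_i(b_0/\sigma+b_2)$ of $\ell'\xi$ is bounded by $Ct_i/\pi_i\le C$, and its mean absolute value is at most $Ct_i\le C\pi_i$. The function $t_i|T|/\sigma$ equals $1/2$ when $|T|=t_i$, and is at most $\pi_i$ elsewhere on the support. This gives $|\ell|\le C$ and $E_\mu|\ell|\le C\pi_i$.

Finally, taking $\xi=(0,1,0)'$ shows that $|\ell|\ge1/2$ when $|T|=t_i$, where $\underline\sigma/\sigma=1/2$. Lemma 6 therefore gives $\mathcal R_{n_i}(\mu)\ge c\pi_i$. Hence $\mathcal R_{n_i}(\mu)/a_{n_i}\ge c/\pi_i\to\infty$. □

## References

[1] Bassett, G., and R. Koenker (1982): "An Empirical Quantile Function for Linear Models with iid Errors," *Journal of the American Statistical Association* 77, pp. 407–415.

[2] Belloni, A., V. Chernozhukov, D. Chetverikov, and I. Fernández-Val (2019): "Conditional Quantile Processes Based on Series or Many Regressors," *Journal of Econometrics* 213, pp. 4–29.

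[3] Chernozhukov, V., I. Fernández-Val, and A. Galichon (2010): "Quantile and Probability Curves without Crossing," *Econometrica* 78, pp. 1093–1125.

[4] Chernozhukov, V., I. Fernández-Val, and B. Melly (2009): "Inference on Counterfactual Distributions," cemmap working paper CWP09/09.

[5] Chernozhukov, V., I. Fernández-Val, and B. Melly (2013): "Inference on Counterfactual Distributions," *Econometrica* 81, pp. 2205–2268.

[6] Chernozhukov, V., I. Fernández-Val, B. Melly, and K. Wüthrich (2020): "Generic Inference on Quantile and Quantile Effect Functions for Discrete Outcomes," *Journal of the American Statistical Association* 115, pp. 123–137.

[7] Chernozhukov, V., C. Hansen, and M. Jansson (2009): "Finite Sample Inference for Quantile Regression Models," *Journal of Econometrics* 152, pp. 93–103.

[8] Duchi, J. C. (2025): "A Few Observations on Sample-Conditional Coverage in Conformal Prediction," preprint.

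[9] Dvoretzky, A., J. Kiefer, and J. Wolfowitz (1956): "Asymptotic Minimax Character of the Sample Distribution Function and of the Classical Multinomial Estimator," *Annals of Mathematical Statistics* 27, pp. 642–669.

[10] Gibbs, I., J. J. Cherian, and E. J. Candès (2025): "Conformal Prediction with Conditional Guarantees," *Journal of the Royal Statistical Society*, Ser. B, 87.

[11] Gosling, A., S. Machin, and C. Meghir (2000): "The Changing Distribution of Male Wages in the U.K.," *Review of Economic Studies* 67, pp. 635–666.

[12] Kato, R., and Y. Sasaki (2026): "Root-$n$ Asymptotically Normal Estimation of Unconditional Quantile Partial Effects," arXiv:2612.00350.

[13] Knight, K. (1998): "Limiting Distributions for $L_1$ Regression Estimators under General Conditions," *Annals of Statistics* 26, pp. 755–770.

[14] Koenker, R., and G. Bassett (1978): "Regression Quantiles," *Econometrica* 46, pp. 33–50.

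[15] Machado, J., and J. Mata (2005): "Counterfactual Decomposition of Changes in Wage Distributions Using Quantile Regression," *Journal of Applied Econometrics* 20, pp. 445–465.

[16] Massart, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability* 18, pp. 1269–1283.

[17] Stewart, G. W. (1989): "On Scaled Projections and Pseudoinverses," *Linear Algebra and Its Applications* 112, pp. 189–193.

[18] Tukey, J. W. (1975): "Mathematics and the Picturing of Data," *Proceedings of the International Congress of Mathematicians*, Vol. 2, pp. 523–531.

[19] van der Vaart, A., and J. Wellner (1996): *Weak Convergence and Empirical Processes*, New York: Springer.
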